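# A Short Proof of the Dual Representation of Multiple Objective Satisficing Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lam, Ng, Sim and Song that represents multiple objective satisficing (MOS) criteria by families of dual functions. The value of a criterion is read as the length of an interval of levels, and the dual functions as quantiles. No convexity or distributional assumption is needed. The dual functions are allowed to take infinite values. They are finite when the target excesses are bounded, and an example shows that finiteness can otherwise fail. The characterization of diversification favoring criteria follows in a few lines. We also shorten the proof that the shortfall-aware criterion (S-MOS) is a diversification favoring MOS criterion.

**Keywords:** satisficing, multiple objectives, dual representation, quantiles

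## 1 Introduction

This paper concerns criteria that measure how well several uncertain objectives meet their targets together. Following the idea of satisficing (Simon, 1959), Lam et al. (2010) axiomatize such criteria and call them MOS criteria. Their main structural result, Theorem 1, states that these are exactly the criteria generated by a monotone family of translation invariant dual functions. It extends the single objective result of Brown and Sim (2009).

Representations of this type have been obtained in many settings. Cherny and Madan (2009) treat acceptability indices, Brown et al. (2012) aspirational preferences, and Drapeau and Kupper (2013) risk orders. Biagini and Bion-Nadal (2012), Haskell et al. (2018) and Hitaj et al. (2026) treat conditional, multi-attribute and cash-quasiconcave criteria, respectively. These works pass between a criterion and its upper level sets, as we do. They involve some form of convexity and are not stated for the componentwise axioms of MOS criteria.

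The proof of Lam et al. takes the four axioms and the five dual properties in turn. It uses approximation arguments for two of them, and then recovers the criterion from the dual functions by a case distinction. We replace these steps by two observations. First, the supremum in the representation is the length of an interval, so the axioms become relations between intervals. Second, a criterion evaluated along uniform shifts is a distribution function, so the dual properties and the recovery formula follow from the defining property of its quantiles.

Both tools are classical; see Embrechts and Hofert (2013) on quantiles. For conditional value-at-risk, the idea of treating the level as a uniform random variable underlies the superdistribution of Rockafellar and Royset (2014); see also Mafusalov and Uryasev (2018). Our contribution is the shorter proof that this view gives for arbitrary MOS criteria. No outside result is used in the proofs.

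Section 2 proves the representation theorem and its version for diversification. Section 3, which is independent of that proof, treats the S-MOS criterion. Results of Lam et al. are numbered as in their December 2010 manuscript.

**Notations:** Let $N=\{1,\dots,n\}$. Vectors are in boldface and random quantities carry a tilde. The vector $(y_i,\boldsymbol x_{-i})$ is $\boldsymbol x$ with its $i$th component replaced by $y_i$, and $\circ$ is the componentwise product. We write $|K|$ for the length of an interval $K$ and $\mathbb I\{\cdot\}$ for an indicator. By convention, $\inf\emptyset=+\infty$, and the supremum of the empty subset of $(0,1)$ is $0$.

## 2 Representing multiple objective satisficing criteria

Fix a nonempty family $\mathbb F$ of probability measures on $(\Omega,\mathcal F)$. A weak inequality between random vectors is componentwise and holds almost surely under every $\mathbb P\in\mathbb F$. We write $\tilde x_i<0$ if $\tilde x_i\le-\epsilon$ for some constant $\epsilon>0$, and define $\tilde x_i>0$ likewise.

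Let $\mathcal X$ be a set of $\Re^n$-valued random vectors, the *target excesses*. As the axioms below presuppose, $\mathcal X$ contains $\mathbf 0$ and is closed under adding $a\mathbf 1$, $a\in\Re$, and under setting a component to zero.

**Definition 1** *A function $\rho:\mathcal X\to[0,1]$ is an MOS criterion if it has the following properties.*

1. **Monotonicity**: *$\rho(\tilde{\boldsymbol x})\ge\rho(\tilde{\boldsymbol y})$ whenever $\tilde{\boldsymbol x}\ge\tilde{\boldsymbol y}$.*
2. **Attainment content**: *$\rho(\mathbf 0)=1$, and $\rho((0,\tilde{\boldsymbol x}_{-i}))=\rho(\tilde{\boldsymbol x})$ whenever $\tilde x_i\ge0$.*
3. **Non-abandonment**: *$\rho(\tilde{\boldsymbol x})=0$ whenever some $\tilde x_i<0$.*
4. **Right continuity**: *$\rho(\tilde{\boldsymbol x}+a\mathbf 1)\to\rho(\tilde{\boldsymbol x})$ as $a\downarrow0$.*

**Definition 2** *A dual family consists of functions $\eta_k:\mathcal X\to[-\infty,\infty]$, $k\in(0,1)$, that are nondecreasing in $k$ and satisfy:*

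- **(D1)** *$\eta_k(\tilde{\boldsymbol x})\le\eta_k(\tilde{\boldsymbol y})$ whenever $\tilde{\boldsymbol x}\ge\tilde{\boldsymbol y}$.*
- **(D2)** *$\eta_k(\tilde{\boldsymbol x}+a\mathbf 1)=\eta_k(\tilde{\boldsymbol x})-a$ for all $a\in\Re$.*
- **(D3)** *$\eta_k((0,\tilde{\boldsymbol x}_{-i}))=\max\{0,\eta_k(\tilde{\boldsymbol x})\}$ whenever $\tilde x_i\ge0$.*
- **(D4)** *$\eta_k(\tilde{\boldsymbol x})>0$ whenever some $\tilde x_i<0$.*
- **(D5)** *$\eta_k(\mathbf 0)=0$.*

**Theorem 1** *A function $\rho:\mathcal X\to\Re$ is an MOS criterion if and only if, for some dual family,*

$$\rho(\tilde{\boldsymbol x})=\sup\{k\in(0,1):\eta_k(\tilde{\boldsymbol x})\le0\}\qquad\forall\tilde{\boldsymbol x}\in\mathcal X.\tag{1}$$

*If $\rho$ is an MOS criterion, one such family is*

$$\eta_k(\tilde{\boldsymbol x})=\inf\{a\in\Re:\rho(\tilde{\boldsymbol x}+a\mathbf 1)\ge k\}.\tag{2}$$

*This family is real valued if every element of $\mathcal X$ is bounded, and also if any real valued dual family represents $\rho$.*

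**Proof :** *Sufficiency.* The set

$$K(\tilde{\boldsymbol x})=\{k\in(0,1):\eta_k(\tilde{\boldsymbol x})\le0\}$$

is an initial interval of $(0,1)$, possibly empty. Thus (1) says that $\rho(\tilde{\boldsymbol x})=|K(\tilde{\boldsymbol x})|$. The dual properties give

$$\begin{array}{ll}
K(\tilde{\boldsymbol x})\supseteq K(\tilde{\boldsymbol y})\ \text{ if }\tilde{\boldsymbol x}\ge\tilde{\boldsymbol y}&\text{by (D1),}\\[2pt]
K(\mathbf 0)=(0,1),\ \text{ and }\ K((0,\tilde{\boldsymbol x}_{-i}))=K(\tilde{\boldsymbol x})\ \text{ if }\tilde x_i\ge0&\text{by (D5), (D3),}\\[2pt]
K(\tilde{\boldsymbol x})=\emptyset\ \text{ if some }\tilde x_i<0&\text{by (D4),}\\[2pt]
K(\tilde{\boldsymbol x}+a\mathbf 1)=\{k:\eta_k(\tilde{\boldsymbol x})\le a\}\ \downarrow\ K(\tilde{\boldsymbol x})\ \text{ as }a\downarrow0&\text{by (D2).}
\end{array}$$

Taking lengths turns these four lines into the four axioms.

*Necessity.* Define $\eta_k$ by (2). Monotonicity in $k$, (D1) and (D2) are immediate. The map $a\mapsto\rho(\tilde{\boldsymbol x}+a\mathbf 1)$ is nondecreasing and right continuous, so the set in (2) is a closed upper half-line, all of $\Re$, or empty. Hence, for every real $a$,

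$$\eta_k(\tilde{\boldsymbol x})\le a\iff\rho(\tilde{\boldsymbol x}+a\mathbf 1)\ge k.\tag{3}$$

Setting $a=0$ gives (1) and, by non-abandonment, (D4). Next, if $\tilde x_i\ge0$,

$$\rho((0,\tilde{\boldsymbol x}_{-i})+a\mathbf 1)=\mathbb I\{a\ge0\}\,\rho(\tilde{\boldsymbol x}+a\mathbf 1),\qquad\rho(a\mathbf 1)=\mathbb I\{a\ge0\}.$$

Both identities follow from non-abandonment when $a<0$ and from attainment content when $a\ge0$. Substituting them in (2) gives (D3) and (D5).

*Finiteness.* If $-c\mathbf 1\le\tilde{\boldsymbol x}\le c\mathbf 1$, then (D1), (D2) and (D5) give $-c\le\eta_k(\tilde{\boldsymbol x})\le c$. If a dual family $\{\xi_k\}$ represents $\rho$, then (1) and (D2) give

$$\xi_k(\tilde{\boldsymbol x})\le a\ \Longrightarrow\ \rho(\tilde{\boldsymbol x}+a\mathbf 1)\ge k\ \Longrightarrow\ \xi_{k/2}(\tilde{\boldsymbol x})\le a.$$

By (3), $\xi_{k/2}\le\eta_k\le\xi_k$, so (2) is real valued whenever $\{\xi_k\}$ is. ■

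**Remark 1** Let $U$ be uniform on $(0,1)$. The proof shows that $\rho(\tilde{\boldsymbol x}+a\mathbf 1)=\Pr(\eta_U(\tilde{\boldsymbol x})\le a)$, and (2) is the $k$-quantile of this distribution. Right continuity of the criterion is then the right continuity of a distribution function.

**Remark 2** The manuscript of Lam et al. takes $\eta_k$ to be real valued without assuming boundedness. This is not always possible. Let $n=1$, let $\mathbb F$ consist of one measure under which $\tilde z$ is standard normal, and let $\mathcal X=\{c\tilde z+a:c,a\in\Re\}$. Set $\rho(\tilde x)=1$ if $\tilde x\ge0$ almost surely, and $\rho(\tilde x)=0$ otherwise. This is an MOS criterion, and $\rho(\tilde z+a)=0$ for every real $a$. A finite $\eta_k(\tilde z)$ would force $\rho(\tilde z+\eta_k(\tilde z))\ge k$ by (D2) and (1), a contradiction. Theorem 1 gives the real valued statement for every criterion for which that statement is true.

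### 2.1 Criteria that favor diversification

Assume from now on that $\mathcal X$ contains the convex combinations of any two of its elements that differ in only one component. A function $f$ is *componentwise quasi-concave* if

$$f(\lambda\tilde{\boldsymbol x}+(1-\lambda)\tilde{\boldsymbol y})\ge\min\{f(\tilde{\boldsymbol x}),f(\tilde{\boldsymbol y})\}$$

for all such pairs and all $\lambda\in[0,1]$. It is *componentwise quasi-convex* if $-f$ is componentwise quasi-concave. A componentwise quasi-concave MOS criterion is called *diversification favoring*.

**Theorem 2** *If an MOS criterion is diversification favoring, then the functions (2) are componentwise quasi-convex. Conversely, every componentwise quasi-convex dual family defines a diversification favoring MOS criterion through (1).*

**Proof :** Let $\tilde{\boldsymbol w}$ be a convex combination of $\tilde{\boldsymbol x}$ and $\tilde{\boldsymbol y}$, which differ in only one component. Suppose $\rho$ favors diversification and $\eta_k(\tilde{\boldsymbol x}),\eta_k(\tilde{\boldsymbol y})\le a$. By (3), $\rho$ is at least $k$ at $\tilde{\boldsymbol x}+a\mathbf 1$ and $\tilde{\boldsymbol y}+a\mathbf 1$, and hence at $\tilde{\boldsymbol w}+a\mathbf 1$. So $\eta_k(\tilde{\boldsymbol w})\le a$.

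Conversely, quasi-convexity gives $K(\tilde{\boldsymbol w})\supseteq K(\tilde{\boldsymbol x})\cap K(\tilde{\boldsymbol y})$. The two intervals on the right are nested, so their intersection has length $\min\{\rho(\tilde{\boldsymbol x}),\rho(\tilde{\boldsymbol y})\}$. ■

## 3 The shortfall-aware criterion

In this section $\mathcal X$ is also closed under adding constant vectors and under replacing a component by a constant. Lam et al. build their criterion from the following function, whose single objective form is due to Chen and Sim (2009).

**Definition 3** *The shortfall-aware function of a random vector $\tilde{\boldsymbol x}$ is*

$$\beta(\tilde{\boldsymbol x})=\sup_{\boldsymbol u\ge\mathbf 0}\varphi(\boldsymbol u\circ\tilde{\boldsymbol x}),\qquad\text{where }\ \varphi(\tilde{\boldsymbol y})=\inf_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\big(\min\{\tilde y_1,\dots,\tilde y_n,1\}\big)\in[-\infty,1].$$

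The next result is their Proposition 2. The two ideas in its proof, bounding a multiplier and reweighting the multipliers, are theirs. We shorten it by obtaining the probability bound, non-abandonment and the multiplier bound from a single inequality.

**Proposition 1** *The function $\beta$ satisfies $0\le\beta(\tilde{\boldsymbol x})\le\inf_{\mathbb P\in\mathbb F}\mathbb P(\tilde{\boldsymbol x}\ge\mathbf 0)$, is unchanged when a component is multiplied by a positive constant, and has the following properties.*

- **(B1)** *Monotonicity, non-abandonment and componentwise quasi-concavity.*
- **(B2)** *$\beta(\mathbf 1)=1$, and $\beta(\tilde{\boldsymbol x})=\beta((1,\tilde{\boldsymbol x}_{-i}))$ whenever $\tilde x_i>0$.*
- **(B3)** *$\beta((\tilde x_i+a,\tilde{\boldsymbol x}_{-i}))\to\beta(\tilde{\boldsymbol x})$ as $a\downarrow0$ whenever $\tilde x_i\ngeq0$.*

**Proof :** The function $\varphi$ is monotone and concave, with $\varphi(\mathbf 0)=0$ and $\varphi(\mathbf 1)=1$. So $\beta$ is monotone, $\beta\ge0$ and $\beta(\mathbf 1)=1$. Positive scalings are absorbed by $\boldsymbol u$. For every $\mathbb P\in\mathbb F$, $i\in N$ and $\delta>0$,

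$$\varphi(\boldsymbol u\circ\tilde{\boldsymbol x})\le\mathbb P(\tilde{\boldsymbol x}\ge\mathbf 0)-u_i\delta\,\mathbb P(\tilde x_i\le-\delta).\tag{4}$$

Indeed, the minimum inside the expectation is at most $1$, is at most $0$ where some component of $\tilde{\boldsymbol x}$ is negative, and is at most $-u_i\delta$ where $\tilde x_i\le-\delta$. Dropping the last term of (4) gives the probability bound, and hence non-abandonment.

*Quasi-concavity.* Let $\tilde{\boldsymbol x},\tilde{\boldsymbol y}$ differ only in component $i$, and fix $\lambda\in[0,1]$ and $\boldsymbol u,\boldsymbol v\ge\mathbf 0$. By the intermediate value theorem, some $\gamma\in[0,1]$ solves $(1-\lambda)\gamma u_i=\lambda(1-\gamma)v_i$. The vector $\boldsymbol w=\gamma\boldsymbol u+(1-\gamma)\boldsymbol v$ then has $\lambda w_i=\gamma u_i$ and $(1-\lambda)w_i=(1-\gamma)v_i$, so

$$\boldsymbol w\circ(\lambda\tilde{\boldsymbol x}+(1-\lambda)\tilde{\boldsymbol y})=\gamma\,\boldsymbol u\circ\tilde{\boldsymbol x}+(1-\gamma)\,\boldsymbol v\circ\tilde{\boldsymbol y}.$$

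Concavity of $\varphi$ gives $\beta(\lambda\tilde{\boldsymbol x}+(1-\lambda)\tilde{\boldsymbol y})\ge\min\{\varphi(\boldsymbol u\circ\tilde{\boldsymbol x}),\varphi(\boldsymbol v\circ\tilde{\boldsymbol y})\}$. Take suprema over $\boldsymbol u$ and $\boldsymbol v$.

*(B2).* If $\tilde x_i\ge\epsilon>0$, then $\beta(\tilde{\boldsymbol x})\ge\beta((\epsilon,\tilde{\boldsymbol x}_{-i}))=\beta((1,\tilde{\boldsymbol x}_{-i}))$. The reverse inequality holds because replacing an argument of $\varphi$ by $1$ cannot decrease $\varphi$.

*(B3).* Choose $\mathbb P\in\mathbb F$ and $\delta>0$ with $p=\mathbb P(\tilde x_i\le-2\delta)>0$. For $0<a\le\delta$, put $\tilde{\boldsymbol y}=(\tilde x_i+a,\tilde{\boldsymbol x}_{-i})$. By (4), $\varphi(\boldsymbol u\circ\tilde{\boldsymbol y})\le1-u_i\delta p$, so the supremum defining $\beta(\tilde{\boldsymbol y})$ may be restricted to $u_i\le1/(\delta p)$. Since $\varphi(\boldsymbol u\circ\tilde{\boldsymbol y})\le\varphi(\boldsymbol u\circ\tilde{\boldsymbol x})+u_ia$, we obtain

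$$\beta(\tilde{\boldsymbol x})\le\beta(\tilde{\boldsymbol y})\le\beta(\tilde{\boldsymbol x})+a/(\delta p).\qquad ■$$

Define $\hat{\boldsymbol x}$ by $\hat x_i=1$ if $\tilde x_i\ge0$, and $\hat x_i=\tilde x_i$ otherwise. Theorem 3 of Lam et al. turns $\beta$ into an MOS criterion by evaluating it at $\hat{\boldsymbol x}$. We observe that this operation is the usual right continuous regularization. This removes their case analysis, and also their hypothesis of scale invariance.

**Theorem 3** *Let $\beta:\mathcal X\to[0,1]$ be any function satisfying (B1)–(B3), and let $\rho(\tilde{\boldsymbol x})=\beta(\hat{\boldsymbol x})$. Then*

$$\rho(\tilde{\boldsymbol x})=\inf_{a>0}\beta(\tilde{\boldsymbol x}+a\mathbf 1),\tag{5}$$

*and $\rho$ is a diversification favoring MOS criterion.*

**Proof :** For every $\tilde{\boldsymbol y}\in\mathcal X$ and $i\in N$,

$$\inf_{a>0}\beta((\tilde y_i+a,\tilde{\boldsymbol y}_{-i}))=\beta((\hat y_i,\tilde{\boldsymbol y}_{-i})),$$

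by (B2) if $\tilde y_i\ge0$, and by (B3) and monotonicity otherwise. By monotonicity, the right side of (5) equals the infimum of $\beta(\tilde{\boldsymbol x}+\boldsymbol a)$ over all $a_1,\dots,a_n>0$. Taking these $n$ infima one at a time proves (5).

Monotonicity and componentwise quasi-concavity pass to the infimum in (5). So does non-abandonment, since $\tilde x_i<0$ implies $\tilde x_i+a<0$ for small $a$. Right continuity follows from

$$\inf_{b>0}\rho(\tilde{\boldsymbol x}+b\mathbf 1)=\inf_{a,b>0}\beta(\tilde{\boldsymbol x}+(a+b)\mathbf 1)=\rho(\tilde{\boldsymbol x}).$$

Attainment content follows from $\beta(\mathbf 1)=1$ and the definition of $\hat{\boldsymbol x}$. ■

The S-MOS criterion $\alpha$ is defined as in Definition 3, except that the components with $\tilde x_i\ge0$ are omitted from the minimum.

**Corollary 1** *The criterion $\alpha$ is a diversification favoring MOS criterion, and $\alpha(\tilde{\boldsymbol x})\le\mathbb P(\tilde{\boldsymbol x}\ge\mathbf 0)$ for every $\mathbb P\in\mathbb F$.*

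**Proof :** In $\beta(\hat{\boldsymbol x})$, choosing $u_i=1$ whenever $\tilde x_i\ge0$ removes these components from the minimum, and no other choice of these $u_i$ does better. Hence $\alpha(\tilde{\boldsymbol x})=\beta(\hat{\boldsymbol x})$. Apply Theorem 3 and Proposition 1, noting that $\mathbb P(\hat{\boldsymbol x}\ge\mathbf 0)=\mathbb P(\tilde{\boldsymbol x}\ge\mathbf 0)$. ■

## 4 Conclusion

The dual representation of MOS criteria follows from the identity $\rho=|K|$ and the quantile equivalence (3). The same two facts characterize the criteria that favor diversification. The dual functions are finite for bounded target excesses, but infinite values must be allowed in general. Formula (5) gives a similarly direct route to the S-MOS criterion. The tractable approximations and algorithms of Lam et al. are not treated here.
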